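# Minimum settling time of ladder multi-level quantum systems: convexity, nearly optimal continuous feedback, and the speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a closed $n$-level quantum system can be brought exactly to an eigenstate when each allowed transition has its own amplitude-bounded field with adjustable phase. For every $n$ and every connected coupling graph, we show that the admissible trajectories form a convex set when written in populations and probability currents. The minimum settling time $T_*$ is then determined to accuracy $\varepsilon$ by second-order cone programs of size polynomial in $n$ and $1/\varepsilon$. Using this convexity, we construct a continuous fractional-power feedback for the envelopes of resonant fields. It stabilizes the target from every initial state in a time that exceeds $T_*$ by an arbitrarily small prescribed amount. For a ladder with common field bound $k$, we prove that the worst-case minimum settling time is $(n+\Theta(n^{1/3}))/(2k)$, and we give closed-form end-to-end pulses with this performance. For real fields without phase control and nonzero transition frequencies, the minimum time is larger by exactly the factor $\pi/2$ in the weak-field limit.

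**Key words:** Multi-level quantum systems, Ladder systems, Finite-time stabilization, Time-optimal control, Quantum speed limit

## 1 Introduction

A quantum state has to be prepared before decoherence destroys it, and the fields available for the task are bounded. Finite-time control [1] is attractive here because it reaches the target exactly. Kuang et al. [2] proposed a continuous fractional-power law for a qubit. Su, Kuang and Dong [3] carried this design to $n$-level ladders with $n-1$ fields, and named the optimization of the controller and the treatment of other coupling structures as open tasks. Both tasks lead to one question: what is the smallest settling time that bounded fields allow, and can a continuous feedback come close to it?

Even the open-loop part of this question has, to our knowledge, been solved only in low dimension. Boscain and Charlot [4] showed that resonant fields suffice, which reduces the problem to a real sphere. The three-level problem was solved in [5] and [6]. Already for four levels, [4] describes a time-optimal synthesis as a hope, because extremals are hard to integrate and to compare. For long chains with a bound on the total power, Stepanenko et al. [7] computed extremals numerically. Recent work gives time bounds through semidefinite certificates [8] and flux estimates [9].

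For a long ladder with field bound $k$, successive $\pi$-pulses take time $\pi(n-1)/(2k)$. Engineered constant couplings [10] take about $\pi n/(4k)$, and Yung [11] proved that constant couplings cannot do better. The group velocity suggests the smaller value $n/(2k)$. For approximate transfer, this speed was observed numerically by Murphy et al. [12]. Osborne and Linden [13] obtained it with wave packets encoded on order $n^{1/3}$ sites.

This paper makes four contributions. The first three concern the model of [4], in which each transition has an independently bounded complex field.

First, we show that the minimum-time problem on any connected coupling graph has an exact convex formulation (Theorem 1). Its global optimum is given to any accuracy by cone programs of polynomial size (Theorem 2).

Second, we construct a continuous fractional-power feedback for the field envelopes whose settling time is within any given tolerance of the open-loop optimum, at all initial states simultaneously (Theorem 3).

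Third, we prove that the worst-case optimum on a uniform ladder is $(n+\Theta(n^{1/3}))/(2k)$ (Theorem 4). Thus exact transfer attains the group velocity, and a delay of order $n^{1/3}$ is both necessary and sufficient.

Lastly, we return to the real fields used in [3] and determine their minimum time in the weak-field limit (Theorem 5).

Several ideas come from earlier work. Passing to masses and currents to gain convexity is the Benamou–Brenier method of optimal transport [14], developed on graphs in [15]. Squared amplitudes were used to describe reachable sets of dissipative bilinear systems in [16]. Our controller combines Korobov's implicit controllability function [17] with the extremal aiming of Krasovskii and Subbotin [18]; implicit Lyapunov functions were used for quantum systems in [19]. We do not use the convergence statements of [2,3].

## 2 System Model and Control Problem

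Let the levels $1,\dots,n$, with $n\ge2$, be the vertices of a connected graph with $m$ edges. Edge $p$ is oriented from level $a=a(p)$ to level $b=b(p)$. With $\hbar=1$, the state obeys

$$
i|\dot\psi\rangle=\Big(H_0+\sum_{p=1}^m\big(iv_p|b\rangle\langle a|-i\bar v_p|a\rangle\langle b|\big)\Big)|\psi\rangle,\qquad |v_p|\le k_p. \tag{1}
$$

Here $H_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, the fields $v_p$ are complex and measurable, and $k_p>0$. We write $k_{\min}=\min_pk_p$ and $\kappa=\sum_pk_p$. The *ladder* has $m=n-1$ and $(a,b)=(p,p+1)$. The model of [3] is the ladder with real $v_p$.

Let $\mathbf e_j$ be the standard basis vectors and let $X_p=\mathbf e_b\mathbf e_a^T-\mathbf e_a\mathbf e_b^T$. Write $\psi_j(0)=r_j(0)e^{i\phi_j}$, where $r_j(0)\ge0$ and $\phi_j=0$ if $r_j(0)=0$. Consider resonant fields with real envelopes $u_p$:

$$
v_p(t)=u_p(t)\,e^{i(\phi_b-\phi_a)-i(\lambda_b-\lambda_a)t}. \tag{2}
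$$

Substitution shows that $\psi_j(t)=r_j(t)e^{i(\phi_j-\lambda_jt)}$, where

$$
\dot r=A(u)r,\qquad A(u)=\sum_pu_pX_p,\qquad |u_p|\le k_p. \tag{3}
$$

The propagators of (3) are orthogonal, and $\|A(u)\|\le\kappa$. We denote by $S_+$ the set of unit vectors with nonnegative entries and by $\Delta$ the probability simplex. Squares and square roots of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

The target is the $n$th eigenstate, up to a phase, and the error is $V=1-|\psi_n|^2$. The *minimum settling time* $T_*(\psi)$ is the infimum of the times at which a solution of (1) starting from $\psi$ has $V=0$. Our task is to find $T_*$ and to approach it by a continuous stabilizing feedback $u(r)$.

By a *rotation* we mean a motion of (3) in $S_+$ with a single active edge. It changes the angle $\arctan(r_b/r_a)$ at rate $k_p$. Emptying the leaves of a spanning tree rooted at $n$, one after another, gives

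$$
T_*\le \frac{\pi(n-1)}{2k_{\min}}. \tag{4}
$$

## 3 Convexity of the Minimum-Time Problem

### 3.1 Populations and currents

Let $\rho$ be a Lipschitz path in $\Delta$ and let $J$ be a measurable path in $\mathbb R^m$. We call $(\rho,J)$ *admissible* if, almost everywhere,

$$
\dot\rho=\sum_pJ_p(\mathbf e_b-\mathbf e_a),\qquad |J_p|\le c_p(\rho):=2k_p\sqrt{\rho_a\rho_b}. \tag{5}
$$

On $[0,\infty)^n$, each capacity $c_p$ is nondecreasing, concave and homogeneous of degree one. It is therefore superadditive. Admissible paths may be paused, concatenated and reversed in time.

**Theorem 1.**

(i) *The populations $\rho_j=|\psi_j|^2$ of every solution of (1) belong to an admissible pair. Conversely, if $(\rho,J)$ is admissible, then $r=\sqrt\rho$ solves (3) with*

$$
u_p=\frac{J_p}{2r_ar_b}\ \text{ if } r_ar_b>0,\qquad u_p=0\ \text{ otherwise}. \tag{6}
$$

(ii) *The admissible pairs on a given time interval form a convex set.*

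(iii) *$T_*$ is independent of $H_0$ and depends on $\psi$ only through $r=(|\psi_j|)_j$. It is attained by a trajectory of (3) in $S_+$. For $s\ge0$, the set*

$$
K_s=\{r\in S_+:T_*(r)\le s\}
$$

*is compact, and $\{r^2:r\in K_s\}$ is convex.*

(iv) *The worst-case time $\bar T=\sup_\psi T_*(\psi)$ equals $\max_jT_*(\mathbf e_j)$.*

**Proof.** (i) For a solution of (1), the currents $J_p=2\operatorname{Re}(v_p\psi_a\bar\psi_b)$ satisfy (5).

Conversely, (5) gives $|\dot\rho_j|\le2\kappa\sqrt{\rho_j}$. Hence $\sqrt{\rho_j+\epsilon}$ is $\kappa$-Lipschitz for each $\epsilon>0$, and so is $r_j$. The controls (6) satisfy $|u_p|\le k_p$ and $J_p=2u_pr_ar_b$ almost everywhere. Where $r_j>0$, dividing the $j$th equation of (5) by $2r_j$ gives the $j$th equation of (3). At almost every time with $r_j=0$, we have $\dot r_j=0$, and all controls on edges meeting $j$ vanish. So the equation holds there too.

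(ii) The equation in (5) is linear, and $|J_p|-c_p(\rho)$ is convex.

(iii) By (i) and (2), $T_*(\psi)$ is the infimum of the durations of admissible paths from $r^2$ to $\mathbf e_n$. Weak-$*$ compactness of the controls and Lemma 4 in the Appendix show that the infimum is attained and that $K_s$ is closed. By (i), the optimal trajectory can be taken in $S_+$. Since a path may wait at the target, $r\in K_s$ if and only if some admissible path on $[0,s]$ joins $r^2$ to $\mathbf e_n$. Convexity now follows from (ii).

(iv) The simplex is the convex hull of the $\mathbf e_j$, so this follows from (iii). ∎

The reduction to real amplitudes is due to [4]. The property that we exploit is (ii). An average of the populations of several controlled motions is again realized by one pure state, with fields obeying the same bounds.

### 3.2 Two estimates for the minimum time

**Lemma 1.** *Let $\theta=V(r)^{1/(2n-2)}$. Then $T_*(r)\le4n^2\theta/k_{\min}$. If $\theta\le1/2$, the target is reached by at most $2n^2$ rotations, each through an angle at most $2\theta$.*

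**Proof.** For $\theta>1/2$ the bound follows from (4). Let $0<\theta\le1/2$, and take a simple path $n=j_0,j_1,\dots,j_d$ in the graph.

For $l=1,\dots,d$, rotate the pair $(j_{l-1},j_l)$ until level $j_l$ has population $\theta^{2l}$. This does not lower that population, because $V\le\theta^{2n-2}\le\theta^{2l}$. Then, for $l=d,\dots,1$, rotate the same pair until level $j_l$ is empty.

During both rotations with index $l$, level $j_{l-1}$ holds at least $\theta^{2l-2}/2$. Level $j_l$ holds at most $\theta^{2l}+\theta^{2n-2}\le2\theta^{2l}$. Thus the ratio of their amplitudes stays in $[0,2\theta]$, and each rotation angle is at most $2\theta$.

This round moves the population of the path into level $n$ and does not increase $V$. At most $n-1$ rounds, all with the same $\theta$, empty every level other than $n$. ∎

Away from the target, a linear estimate holds, including at states with empty levels. The proof borrows a little population from level $n$, uses it to cancel the perturbation, and returns it.

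**Lemma 2.** *There is $c>0$ with the following property. Let $0<s\le\bar T$, $z\in K_s$ and $r\in S_+$. If $\xi=\|r-z\|$ is sufficiently small, depending on $s$, then*

$$
T_*(r)\le s+\frac{\xi}{c\,s^{2n-3}}. \tag{7}
$$

**Proof.** Fix $\gamma\in(0,1/2]$ with $2\kappa\gamma\bar T\le1/10$, and set

$$
\sigma=\gamma s,\qquad \eta_0=\big(k_{\min}\sigma/(4n^2)\big)^{2n-2}<1 .
$$

By Lemma 1, each $\nu\in\Delta$ with $\nu_n\ge1-\eta_0$ can be joined to $\mathbf e_n$, in either direction, in time $\sigma$. Assume that $\xi\le\min\{1/10,\eta_0/4\}$.

Choose a control that steers $z$ to $\mathbf e_n$ on $[0,s]$, and apply it to $r$ as well. Let $\rho$ and $\rho'$ be the population paths starting from $z^2$ and $r^2$. The two amplitude vectors remain at distance $\xi$, so $\|\rho-\rho'\|_1\le2\xi$. On $[s-2\sigma,s]$ their $n$th entries are at least $9/10$ and $8/10$, so $\rho_n,\rho_n'\ge1/2$ there.

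At time $s-\sigma$, write $\rho-\rho'=\zeta(q^1-q^2)$ with $q^1,q^2\in\Delta$ and $0\le\zeta\le\xi$. Put $\eta=\zeta/\eta_0\le1/4$. Choose admissible paths

- $\nu^1$ on $[s-2\sigma,s-\sigma]$, from $\mathbf e_n$ to $(1-\eta_0)\mathbf e_n+\eta_0q^1$;
- $\nu^2$ on $[s-\sigma,s]$, from $(1-\eta_0)\mathbf e_n+\eta_0q^2$ to $\mathbf e_n$.

Define

$$
\tilde\rho=\begin{cases}\rho' &\text{on }[0,s-2\sigma],\\ \rho'+\eta(\nu^1-\mathbf e_n)&\text{on }[s-2\sigma,s-\sigma],\\ \rho+\eta(\nu^2-\mathbf e_n)&\text{on }[s-\sigma,s],\end{cases}
$$

and combine the currents in the same way. The pieces match at the junctions, and $\tilde\rho$ runs from $r^2$ to $\mathbf e_n$.

On the second interval, $\rho_n'\ge1/2$ gives $\tilde\rho\ge(1-2\eta)\rho'+\eta\nu^1$ entrywise. Hence $\tilde\rho\in\Delta$ and

$$
|\tilde J_p|\le c_p(\rho')+\eta\,c_p(\nu^1)\le(1-2\eta)^{-1}c_p(\tilde\rho).
$$

The same argument applies on the third interval. Slowing these two pieces by the factor $(1-2\eta)^{-1}\le1+4\eta$ makes the path admissible. The added time is at most $8\sigma\xi/\eta_0$, which has the form (7). ∎

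### 3.3 Computation of the global optimum

In this subsection, the time unit is chosen so that $k_{\min}=1$. For $0<\varepsilon\le1$, let

$$
\eta=\frac14\Big(\frac{\varepsilon}{4n^2}\Big)^{2n-2},\qquad\Lambda=\ln\frac1\eta,\qquad\tau=\frac{\varepsilon^2}{16n\Lambda}.
$$

Given $r\in S_+$ and an integer $M\ge1$, we seek $\rho^0,\dots,\rho^M\in\Delta$ and $J^1,\dots,J^M\in\mathbb R^m$ such that

$$
\begin{gathered}
\rho^l-\rho^{l-1}=\tau\sum_pJ_p^l(\mathbf e_b-\mathbf e_a),\qquad |J_p^l|\le\min\{c_p(\rho^{l-1}),c_p(\rho^l)\},\\
\|\rho^0-r^2\|_1\le\eta,\qquad\rho_n^M\ge1-\eta .
\end{gathered} \tag{8}
$$

This is a second-order cone feasibility problem with $O((n+m)M)$ variables and constraints.

**Theorem 2.** *Let $M$ be the least positive integer for which (8) is feasible. Then*

$$
|M\tau-T_*(r)|\le2\varepsilon,\qquad M=O\big(n^3\varepsilon^{-2}\ln(n/\varepsilon)\big).
$$

*Any solution of (8) for this $M$ yields a control that reaches the target exactly within time $T_*(r)+3\varepsilon$.*

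**Proof.** **Step 1.** Suppose that (8) holds. Since $c_p$ is concave, linear interpolation of the $\rho^l$ gives an admissible path of duration $M\tau$. Apply its control (6) to $r$. Because $\|r-\sqrt{\rho^0}\|^2\le\|r^2-\rho^0\|_1\le\eta$, the final state has $V\le4\eta$. Lemma 1 removes this error in time $\varepsilon$. So the target is reached by time $M\tau+\varepsilon$.

**Step 2.** We show that (8) is feasible whenever $M\tau\ge T_*+\varepsilon$. Extend an optimal pair to $\mathbb R$ by constant populations and zero currents. Convolve it with $e^{-|t|/\sigma}/(2\sigma)$, where $\sigma=\varepsilon/(4\Lambda)$. By Jensen's inequality the resulting pair $(\rho,J)$ is admissible, and the form of the kernel gives

$$
\rho_j(t)\le e^{|t-t'|/\sigma}\rho_j(t'). \tag{9}
$$

Put $\tau'=\tau e^{-\tau/\sigma}$ and $t_l=-\sigma\Lambda+l\tau'$. Let $\rho^l=\rho(t_l)$ and $J^l=\tau^{-1}\int_{t_{l-1}}^{t_l}J\,dt$. The first line of (8) follows from (9) and $(\tau'/\tau)e^{\tau'/\sigma}\le1$.

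By (4), $T_*+\varepsilon\le2n$. Therefore

$$
M\tau'\ge(T_*+\varepsilon)\Big(1-\frac{\varepsilon}{4n}\Big)\ge T_*+2\sigma\Lambda ,
$$

so $t_M\ge T_*+\sigma\Lambda$. Each tail of the kernel beyond $\sigma\Lambda$ has mass $\eta/2$, which gives the second line of (8).

The least feasible $M$ thus satisfies $T_*-\varepsilon\le M\tau\le T_*+\varepsilon+\tau$. Since $\tau\le\varepsilon$, all assertions follow. ∎

## 4 Finite-Time Controller Design

For $w\in\mathbb R^n$ and $s\ge0$, define

$$
h(w,s)=\max_{z\in K_s}\langle w,z\rangle. \tag{10}
$$

If $s\le s'$, then $K_s\subset K_{s'}$, and each point of $K_{s'}$ lies within $\kappa(s'-s)$ of $K_s$. Thus $K_s$ is continuous in the Hausdorff metric, and $h$ is continuous. Convexity also makes $h$ differentiable.

**Lemma 3.** *On $(0,\infty)^n\times(0,\infty)$, the maximizer $z=z(w,s)$ in (10) is unique and continuous. The function $h$ is $C^1$ there, with*

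$$
\nabla_wh=z,\qquad \partial_sh=\sum_pk_p|\langle z,X_pw\rangle|. \tag{11}
$$

*For $0<s\le\bar T$, moreover,*

$$
\partial_sh\ge c\,s^{2n-3}\sqrt{\|w\|^2-h^2}. \tag{12}
$$

**Proof.** The function $\rho\mapsto\sum_jw_j\sqrt{\rho_j}$ is strictly concave. By Theorem 1(iii) it is maximized over a convex set, so $z$ is unique. Uniqueness and the continuity of $K_s$ imply that $z$ is continuous. Lemma 5 in the Appendix gives $\nabla_wh=z$.

Let $R$ range over the propagators of (3) on $[0,t]$. We claim that

$$
h(w,s+t)=\sup_Rh(Rw,s). \tag{13}
$$

If $y\in K_{s+t}$, then $Ry\in K_s$ for some $R$, and $\langle w,y\rangle=\langle Rw,Ry\rangle$. This proves "$\le$". If $y\in K_s$ and $R$ is arbitrary, the vector $y'$ of absolute values of the entries of $R^{-1}y$ lies in $K_{s+t}$. Since $w>0$, we have $\langle Rw,y\rangle\le\langle w,y'\rangle$. This proves "$\ge$".

Now $Rw=w+tA(\bar u)w+O(t^2)$ uniformly, where $\bar u$ is the time average of the control. By (13), the right derivative of $h$ in $s$ is $\max_u\langle z,A(u)w\rangle$, which is the expression in (11). It is continuous, so $h$ is $C^1$.

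For (12), we may assume $\|w\|=1$ and $h=\cos\vartheta$ with $\vartheta>0$. Move $z$ towards $w$ along the great circle through a small angle $\xi$. The new point lies in $S_+$, and Lemma 2 gives

$$
h\big(w,\,s+\xi/(cs^{2n-3})\big)\ge\cos(\vartheta-\xi).
$$

Letting $\xi\to0$ yields (12). ∎

Fix $\delta>0$. Let $\mathbf 1=(1,\dots,1)^T$, and put

$$
\mu(s)=\delta^2s^{4n-4},\qquad G(r,s)=h(r+\mu(s)\mathbf 1,s).
$$

For $r\in S_+$, the function $G(r,\cdot)$ is continuous and strictly increasing. Also $G(r,0)=r_n$ and $G(r,T_*(r))\ge1$. We define the Lyapunov function $W$ by

$$
G(r,W(r))=1. \tag{14}
$$

The root is unique, so $W$ is continuous. It satisfies $0\le W\le T_*$ and vanishes only at $\mathbf e_n$.

For $r\ne\mathbf e_n$, let $z=z(r+\mu(W)\mathbf 1,W)$ and

$$
g_p(r)=k_p\langle z,X_pr\rangle=k_p(r_az_b-r_bz_a).
$$

For $\alpha\in(0,1)$, our controller is

$$
u_p(r)=k_p\,\chi(W)\operatorname{sign}(g_p)\Big(\frac{|g_p|}{\|g\|_1}\Big)^{\alpha},\qquad \chi(W)=\min\{1,\sqrt{W/\delta}\}, \tag{15}
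$$

with $u(\mathbf e_n)=0$. Near $S_+$ we extend it by $u(r)=u(r^+/\|r^+\|)$, where $r^+$ is the positive part of $r$.

The law (15) has the fractional-power form of [2,3], but it aims at the moving target $z$. Evaluating it requires the monotone scalar equation (14) and the maximization (10), which is a convex problem in the populations. It acts on the envelopes only. The carrier phases in (2) are set once, from the initial state.

## 5 Finite-Time Stability and Settling-Time Analysis

### 5.1 Nearly optimal finite-time stability

**Theorem 3.** *Let the coupling graph be connected, and let $\alpha\in(0,1)$ and $\varepsilon>0$. For all sufficiently small $\delta$, the feedback (15) is well defined and continuous on $S_+$, and $|u_p|\le k_p$. For the closed-loop system (3), the set $S_+$ is forward invariant and $\mathbf e_n$ is Lyapunov stable relative to $S_+$. Every solution with $r(0)\in S_+$ reaches $\mathbf e_n$ at a time $T_f$ with*

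$$
T_*(r(0))\le T_f\le m^\alpha\,T_*(r(0))+\varepsilon , \tag{16}
$$

*and stays there. In particular, if $(m^\alpha-1)\bar T\le\varepsilon$, then $T_f\le T_*+2\varepsilon$ for all initial states.*

**Proof.** **Step 1: continuity.** Let $r\in S_+\setminus\{\mathbf e_n\}$, $s=W(r)$ and $w=r+\mu(s)\mathbf 1$. Then $h(w,s)=1$ and $\|w\|^2\ge1+2\mu(s)$. By (12),

$$
\partial_sh\ge c\,\delta s^{4n-5}.
$$

Since $s\le\bar T$, it follows that $\mu(s)+\mu'(s)\le C_1\delta\,\partial_sh$, with $C_1$ independent of $r$ and $\delta$. From (11) we also have

$$
\|g\|_1\ge\partial_sh-\kappa\mu,\qquad 0<\partial_sG=\partial_sh+\mu'\langle z,\mathbf 1\rangle\le\partial_sh+\sqrt n\,\mu'.
$$

Hence, for a constant $C$ and all small $\delta$,

$$
\|g\|_1\ge(1-C\delta)\,\partial_sG>0. \tag{17}
$$

So (15) is well defined and continuous away from $\mathbf e_n$. It is continuous at $\mathbf e_n$ because $|u_p|\le k_p\chi(W)$.

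**Step 2: invariance.** Solutions exist locally by Peano's theorem. Since $z\ge0$, the extended feedback satisfies $u_p\le0$ when $r_a\le0$, and $u_p\ge0$ when $r_b\le0$. In particular, $u_p=0$ when both are nonpositive. Therefore every term of $\dot r_j$ is nonnegative whenever $r_j<0$, and no entry can become negative. All solutions starting in the compact set $S_+$ remain there and exist for all $t\ge0$.

**Step 3: decrease of $W$.** By Lemma 3 and the implicit function theorem, $W$ is $C^1$ near each $r\in S_+\setminus\{\mathbf e_n\}$, with $\nabla W=-z/\partial_sG$. This includes boundary points of $S_+$, since $w>0$ there. Hölder's inequality gives $\sum_p|g_p|^{1+\alpha}\ge m^{-\alpha}\|g\|_1^{1+\alpha}$. With (17), we obtain

$$
\dot W=-\frac{\chi(W)}{\partial_sG}\,\frac{\sum_p|g_p|^{1+\alpha}}{\|g\|_1^\alpha}\le-(1-C\delta)\,m^{-\alpha}\chi(W)
$$

whenever $W>0$. Thus $W$ is nonincreasing along every solution. This proves stability and shows that no solution leaves the target.

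Since $\int_0^Wds/\chi(s)\le W+\delta$ and $W\le T_*$, we have

$$
T_f\le\frac{m^\alpha\,(T_*(r(0))+\delta)}{1-C\delta}.
$$

As $T_*$ is bounded, this gives the upper bound in (16) for small $\delta$. The lower bound is the definition of $T_*$. ∎

The theorem applies to every closed-loop solution. Uniqueness of solutions is neither claimed nor needed.

### 5.2 The speed limit of a ladder

By Theorem 3, $\bar T$ is also the infimum of the worst-case settling times of continuous stabilizing envelope feedbacks. We now estimate it for ladders.

**Theorem 4.** *For every ladder, $\bar T=T_*(\mathbf e_1)$. Suppose that $k_p=k$ for all $p$, and put $N=n-1$ and $x=N^{-1/3}$. Then, for every $n\ge2$ and every real $L\ge8$,*

$$
\frac{Nx}{\sinh x}\sqrt{1+\tfrac32\tanh^2x}\;\le\;2k\bar T\;\le\;(n-2+L)\,\frac{2\pi/L}{\sin(2\pi/L)}. \tag{18}
$$

*Consequently, as $n\to\infty$,*

$$
\tfrac7{12}N^{1/3}-O(1)\;\le\;2k\bar T-N\;\le\;\big(\tfrac{9\pi^2}{2}\big)^{1/3}N^{1/3}+O(1). \tag{19}
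$$

**Proof.** **Step 1: the worst state.** Take an admissible path from $\mathbf e_1$ to $\mathbf e_n$. Assign the total population of levels $1,\dots,j$ to level $j$, and set $J_p=0$ for $p<j$. The remaining capacities do not decrease, so we obtain an admissible path from $\mathbf e_j$ to $\mathbf e_n$ of the same duration. Theorem 1(iv) gives $\bar T=T_*(\mathbf e_1)$. From now on we rescale time so that $k=1$.

**Step 2: a profile inequality.** Let $\theta=\pi/L$ and $\varsigma=\sin(2\theta)/(2\theta)$. Let $f(y)=\sin^4(\theta y)$ on $[0,L]$, and $f=0$ elsewhere. With $I_\pm(y)=\int_0^1f(y\pm t)\,dt$, we claim that

$$
\sqrt{I_-(y)I_+(y)}\ge\varsigma f(y)\qquad(y\in\mathbb R). \tag{20}
$$

For $1\le y\le L-1$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\sqrt{I_-I_+}&\ge\int_{y-1/2}^{y+1/2}\sqrt{f(t-\tfrac12)f(t+\tfrac12)}\,dt
=\frac14\int_{y-1/2}^{y+1/2}(\cos\theta-\cos2\theta t)^2dt\\
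&=\varsigma f(y)+\tfrac18\,(2+\cos2\theta-3\varsigma).
\end{aligned}
$$

The last term is nonnegative by Lemma 6 in the Appendix.

For $0<y<1$, concavity of the sine gives $\sin\theta t\ge(t/y)\sin\theta y$ on $[0,y]$, and $\sin\theta t\ge\varsigma\theta t$ on $[0,2]$. Hence

$$
I_-\ge\frac{yf(y)}5,\qquad I_+\ge\varsigma^4\theta^4\,\frac{(y+1)^5-y^5}{5}\ge\frac{31}5\varsigma^4\theta^4y^3\ge\frac{31\,\varsigma^4f(y)}{5y}.
$$

Since $L\ge8$, we have $\varsigma^2\ge8/\pi^2>25/31$, and (20) follows. The case $L-1<y<L$ is symmetric, and (20) is trivial outside $(0,L)$.

**Step 3: the pulses.** Let $F(y)=\int_{-\infty}^yf\big/\int_{\mathbb R}f$. Set $F_0=0$, $F_n=1$ and

$$
F_j(t)=F(j-1+L-2\varsigma t)\quad(1\le j\le n-1),\qquad \rho_j=F_j-F_{j-1},\qquad J_j=-\dot F_j. \tag{21}
$$

The equation in (5) holds. At $y=j-1+L-2\varsigma t$ we have

$$
\rho_j\ge \frac{I_-(y)}{\int f},\qquad \rho_{j+1}\ge \frac{I_+(y)}{\int f},\qquad J_j=\frac{2\varsigma f(y)}{\int f}.
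$$

By (20), the pair is admissible. It starts at $\mathbf e_1$ and is at $\mathbf e_n$ at time $(n-2+L)/(2\varsigma)$. This proves the upper bound in (18), and (6) and (21) give the pulses in closed form.

**Step 4: an uncertainty estimate.** Consider any admissible path from $\mathbf e_1$ to $\mathbf e_n$ on $[0,T]$. Let $r_j=\sqrt{\rho_j}$, extended by zero to $j\in\mathbb Z$. Define

$$
Z_\pm=\sum_je^{\pm2xj}\rho_j,\qquad P=Z_+Z_-\ge1,\qquad \gamma_\pm=\frac1{Z_\pm}\sum_je^{\pm x(2j+1)}r_jr_{j+1}.
$$

From (5),

$$
\Big|\frac d{dt}\ln Z_\pm\Big|\le4\gamma_\pm\sinh x. \tag{22}
$$

The unit vectors $y_j=e^{xj}r_j/\sqrt{Z_+}$ and $y_j'=y_{j-1}$ satisfy $\langle y,y'\rangle=\gamma_+$. The observable $E=\operatorname{diag}(Z_+e^{-2xj})$ has mean $1$ and standard deviation $\sqrt{P-1}$ in the state $y$. In the state $y'$, both are multiplied by $e^{-2x}$. We have

$$
(1-e^{-2x})\gamma_+=\langle y,(E-e^{-2x})y'\rangle-\langle(E-1)y,y'\rangle.
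$$

Since $(E-1)y\perp y$ and $(E-e^{-2x})y'\perp y'$, the right side is at most $(1+e^{-2x})\sqrt{(P-1)(1-\gamma_+^2)}$. Reflecting $j\mapsto-j$ gives the same estimate for $\gamma_-$. Therefore

$$
\gamma_\pm^2\le\frac{P-1}{P-1+\tanh^2x}. \tag{23}
$$

**Step 5: the lower bound.** Let $e^Q=\max_tP(t)$, attained at $t_*$. The path must pass through a state with two occupied levels, so $Q>0$. By (23), at all times

$$
\gamma_\pm\le\gamma_*:=\Big(1+\frac{\tanh^2x}{e^Q-1}\Big)^{-1/2}.
$$

Integrate (22) for $Z_+$ over $[0,t_*]$ and for $Z_-$ over $[t_*,T]$. Since $\ln Z_+(0)=2x$ and $\ln Z_-(T)=-2xn$, we find

$$
Q\le-2xN+4T\gamma_*\sinh x.
$$

Using $1/(xN)=x^2\ge\tanh^2x$, we obtain

$$
\Big(\frac{2T}N\Big)^2\ge\frac{x^2}{\sinh^2x}\Big(1+\frac{x^2Q}2\Big)^2\gamma_*^{-2}\ge\frac{x^2}{\sinh^2x}\Big[1+\Big(Q+\frac1{e^Q-1}\Big)\tanh^2x\Big].
$$

Lemma 6 now gives the lower bound in (18).

Finally, the left side of (18) equals $N(1+\frac7{12}x^2+O(x^4))$. For $L=(4\pi^2N/3)^{1/3}$, the right side equals

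$$
N+L+\frac{2\pi^2N}{3L^2}+O(1)=N+\tfrac32L+O(1).
$$

This proves (19). ∎

The lower bound uses only (5). It therefore also holds for real fields and for arbitrary time-dependent detunings.

**Corollary 1.** *Let $(k_j)_{j\ge1}$ be positive, with $k_{j+1}/k_j\to1$ and $\Sigma_n:=\sum_{j<n}1/k_j\to\infty$. Then the $n$-level ladder with these bounds has $\bar T\sim\Sigma_n/2$.*

**Proof.** By (5),

$$
\frac d{dt}\sum_j\Sigma_j\rho_j=\sum_j\frac{J_j}{k_j}\le2\sum_jr_jr_{j+1}\le2 ,
$$

so $\bar T\ge\Sigma_n/2$.

For the upper bound, cut the ladder into blocks of $\ell$ edges and cross them one after another. On blocks far along the ladder, the bounds agree up to a factor $1+o(1)$. By (19), such a block is crossed in time $\frac12(1+O(\ell^{-2/3})+o(1))\sum_{\rm block}1/k_j$. The last, incomplete block costs $O(\ell/k_{n-1})$, which is $o(\Sigma_n)$ because $k_{j+1}/k_j\to1$. Let $n\to\infty$ and then $\ell\to\infty$. ∎

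For the oscillator-type bounds $k_j=k\sqrt j$, this gives $\bar T\sim\sqrt n/k$.

### 5.3 Real control fields

Let $T^{\mathbb R}_\beta(\psi)$ be the minimum settling time of (1) when the fields are real, as in [3], and satisfy $|v_p|\le\beta k_p$. Clearly $\beta T^{\mathbb R}_\beta\ge T_*$. For weak fields, the loss can be found exactly. The two-level case is contained in [20], and averaging was applied to optimal population transfer in [21].

**Theorem 5.** *Suppose that $\omega_p:=\lambda_b-\lambda_a\neq0$ on every edge. Then, for every initial state,*

$$
\lim_{\beta\to0}\beta\,T^{\mathbb R}_\beta(\psi)=\frac\pi2\,T_*(\psi).
$$

**Proof.** In the variables $e^{i\lambda_jt}\psi_j$ and the slow time $\tau=\beta t$, the system becomes (1) with $H_0=0$ and fields

$$
y_p(\tau)=\beta^{-1}v_p(\tau/\beta)\,e^{i\omega_p\tau/\beta}.
$$

**Step 1: lower bound.** For every angle $\varphi$,

$$
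\operatorname{Re}(e^{-i\varphi}y_p)\le k_p|\cos(\omega_p\tau/\beta-\varphi)|.
$$

As $\beta\to0$, the right side converges weak-$*$ to $2k_p/\pi$. So every weak-$*$ limit of $y_p$ has modulus at most $2k_p/\pi$. If $\beta T^{\mathbb R}_\beta\to T'<\infty$ along a sequence, Lemma 4 yields a trajectory with these smaller bounds that reaches the target by time $T'$. Hence $T'\ge\pi T_*/2$.

**Step 2: approach to the target.** Let $u$ be an optimal control for (3), and take

$$
v_p(t)=\beta\,u_p(2\beta t/\pi)\operatorname{sign}\cos(\omega_pt-\phi_b+\phi_a).
$$

Then $y_p$ converges weak-$*$ to $\frac2\pi u_p(2\tau/\pi)e^{i(\phi_b-\phi_a)}$. By Lemma 4, the error $V$ at time $t=\pi T_*/(2\beta)$ tends to zero.

**Step 3: exact arrival.** By Lemma 1, it remains to reproduce the population changes of at most $2n^2$ rotations, each through an angle $o(1)$.

Suppose that only edge $p$ is active, with a constant real field. The Bloch vector of the pair $(a,b)$ then turns with angular speed at least $|\omega_p|$. Its axis lies in the $yz$-plane and can be tilted from the $z$-axis by any angle $\gamma'$ with

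$$
|\gamma'|\le\gamma:=\arctan(2\beta k_p/|\omega_p|).
$$

Wait with zero field until the Bloch vector lies in that plane, and then make a half-turn. This maps the signed polar angle $\vartheta$ to $2\gamma'-\vartheta$. So $\arctan(|\psi_b|/|\psi_a|)$ can be moved to any value in $[0,\pi/2]$ within distance $\gamma$, in time at most $2\pi/|\omega_p|$. The other populations do not change.

A rotation through an angle $\theta$ is thus reproduced exactly in time $O(\theta/\beta+1)$. The whole correction takes time $o(1/\beta)$. ∎

In particular, for the ladder of [3] with $k_p=1$ and nonzero gaps, the end-to-end time satisfies

$$
\lim_{\beta\to0}\beta T^{\mathbb R}_\beta(\mathbf e_1)=\frac\pi4\big(n+\Theta(n^{1/3})\big).
$$

## 6 Numerical Illustration

The table evaluates (18) for $k=1$, with the bounds rounded outwards. It also lists the durations $\pi n/4$ for the constant couplings of [10] and $\pi(n-1)/2$ for successive $\pi$-pulses. All three protocols give exact transfer from level $1$ to level $n$.

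| $n$ | Lower bound (18) | Pulses (21) | Constant couplings | $\pi$-pulses |
|---|---|---|---|---|
| 20 | 10.1 | 14.5 ($L=8$) | 15.7 | 29.8 |
| 100 | 50.7 | 57.6 ($L=11$) | 78.5 | 155.5 |
| 1000 | 502.3 | 516.9 ($L=24$) | 785.4 | 1569.2 |

By Theorem 4, the third column bounds $T_*$ at every initial state. At $n=1000$, the closed-form pulses are within $3\%$ of the optimum.

## 7 Conclusion

With one independently bounded complex field per transition, minimum-time preparation of an eigenstate is a convex problem on any connected coupling graph. This makes the global optimum computable and yields a continuous fractional-power envelope feedback that is arbitrarily close to optimal from every initial state. On a uniform ladder, the worst-case optimum is $(n+\Theta(n^{1/3}))/(2k)$.

Two questions remain open. We have not identified the coefficient of $N^{1/3}$ in (19), which lies asymptotically between $0.58$ and $3.55$, nor shown that it has a limit. For real fields, we have determined the optimum only in open loop and in the weak-field limit.

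## Appendix

The following standard facts were used above.

**Lemma 4.** *Consider (1) on a bounded interval. If the initial states converge and the fields are uniformly bounded and converge weak-$*$ in $L^\infty$, then the solutions converge uniformly to the solution with the limiting data.*

**Proof.** The solutions are uniformly Lipschitz. Along any uniformly convergent subsequence we can pass to the limit in the integral equation, whose solution is unique. ∎

**Lemma 5** (Danskin [22]). *Let $K\subset\mathbb R^n$ be compact. If $\langle w_0,\cdot\rangle$ has a unique maximizer $z$ on $K$, then $w\mapsto\max_{y\in K}\langle w,y\rangle$ is differentiable at $w_0$, with gradient $z$.*

**Lemma 6.** *For $y>0$,*

$$
3\sin y\le y(2+\cos y),\qquad y+\frac1{e^y-1}\ge\frac32 .
$$

**Proof.** The first is the Cusa–Huygens inequality. The function $y-3\sin y/(2+\cos y)$ vanishes at $0$ and has derivative $(1-\cos y)^2/(2+\cos y)^2$. For the second, $\coth(y/2)\ge2/y$ gives $1/(e^y-1)\ge1/y-1/2$, and $y+1/y\ge2$. ∎
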